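# On the capacity of monotone Hebbian rules with stochastic binary synapses: an $N/\log\log N$ law for Gaussian patterns

Claude

*Autonomous unpublished manuscript*

A perceptron with $N$ stochastic binary synapses can be trained by sampling its weights and moving their means, confined to $[-1,1]$, along the presented pattern. We study such rules on Gaussian patterns, when the step is a bounded nonincreasing function of the sampled margin and every error triggers at least half of the maximal step. The rule starts away from the vertices of the cube and may change this function adaptively. Its learning rate is any constant, or any schedule below $N^{-1/4}$. We prove that the capacity of this class is of order $N/\log\log N$. Above this scale no rule samples an error-free configuration in $\exp(N^{1/5})$ steps, and below it a simple rule does so in polynomial time. For the stochastic perceptron rule of Baldassi et al., the corresponding capacity lies between $cN/\log N$ and $N/(\log N)^{1/200}$. Above the scale $N/\log\log N$, rounding the means to their signs also fails at every rest point with non-negligible error, and at every minimizer over the cube of a strictly decreasing convex loss.

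Unreliable synapses offer a way around the discreteness of low-precision learning: a binary weight cannot take a small step, but its mean can. Baldassi et al. [1] gave analytical and numerical evidence that this solves the binary perceptron with an extensive number of patterns. Their main algorithm ascends a likelihood. They also simplified it to a biologically more plausible rule, called CP-S, which samples the weights and applies the perceptron update after an error. CP-S succeeded in their simulations, and they left its scaling with $N$ open. The same mechanism, with other losses, underlies stochastic BinaryConnect [2].

The task itself is tractable. Solutions exist up to a load of about $0.83$ patterns per synapse, as predicted in [3]. Polynomial-time algorithms find them at positive load [4–6], now up to $0.762$ [7]. For deterministic synapses, simulations and mean-field calculations indicate that adding a reinforcement term to the perceptron rule greatly improves it [8, 9], and rounding a trained continuous perceptron is known to leave errors [10]. Rigorous work on BinaryConnect includes convergence of the hidden weights up to a quantization error [11], fixed-point criteria [12] and recovery of a teacher [13]. To our knowledge, the storage capacity of the stochastic rules has not been determined.

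Here we show that it is not extensive for a broad class of such rules, and we find its order.

*The model and the rules.* The patterns $x^1,\dots,x^M\in\mathbb R^N$ have independent standard Gaussian entries. Labels independent of the patterns can be absorbed into them. Put
$$\alpha=M/N,\qquad \Omega=[-1,1]^N,\qquad h_\mu(m)=x^\mu\cdot m/\sqrt N .$$
A vertex $W\in\{\pm1\}^N$ is a *solution* if all its fields $h_\mu(W)$ are positive. For $m\in\Omega$, let $Q_m$ be the product distribution on the vertices with mean $m$. Its training error and its synaptic variance are
$$E(m)=\frac1M\sum_\mu Q_m\big(h_\mu(W)\le0\big),\qquad v(m)=\frac1N\sum_i(1-m_i^2).$$

At step $t$ we draw a uniform index $\mu_t$ and, independently, $W^t\sim Q_{m^t}$. We then set
$$m^{t+1}=\mathrm{clip}\Big(m^t+\eta_t\,g_t\big(h_{\mu_t}(W^t)\big)\,x^{\mu_t}\Big),\tag{1}$$
where clip is the projection onto $\Omega$. We call (1) a *monotone Hebbian rule* if:

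- each $g_t:\mathbb R\to[0,1]$ is nonincreasing, with $g_t(0)\ge1/2$;
- either $\eta_t$ is a positive number independent of $t$, or $0\le\eta_t\le N^{-1/4}$ for all $t$;
- the initial state has $v(m^0)\ge1/2$.

These choices may depend on $N$ and on the patterns, and $g_t,\eta_t$ may depend on all earlier steps. CP-S is the case $g_t(h)=\mathbf 1\{h\le0\}$, and the Hebb rule is $g_t\equiv1$. The class also contains single-neuron stochastic BinaryConnect, with one pattern per step, for the hinge loss at any nonnegative margin and the logistic loss at any temperature.

*The capacity.* Throughout, $C$ and $c$ are absolute constants, and "with high probability" refers to $N\to\infty$.

**Theorem 1.** *Let $M\le N$. With high probability over the patterns, every rule covered by (a) or (b) satisfies the following with probability at least $1-e^{-N^{1/5}}$: for all $t\le e^{N^{1/5}}$, the sample $W^t$ is not a solution and $E(m^t)$ obeys the stated bound.*

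*(a) If $M\ge 2CN/\log\log N$, every monotone Hebbian rule has $E(m^t)\ge\exp(-e^{C/\alpha})$.*

*(b) If $M\ge N/(\log N)^{1/200}$, CP-S, with any learning rates and initial state allowed above, has $E(m^t)\ge\exp(-C\alpha^{-81})$.*

At any fixed load the error thus stays above a constant that depends only on the load. The next result shows that the scale in (a) is sharp.

**Theorem 2.** *Take $m^0=0$ and $\eta_t=N^{-2}$.*

*(a) If $M\le cN/\log\log N$, run the Hebb rule for $N^4$ steps and then CP-S for $N^4$ steps.*

*(b) If $M\le cN/\log N$, run CP-S alone for $N^4$ steps.*

*In both cases, with high probability, all but a vanishing fraction of the configurations sampled by CP-S are solutions.*

*Geometry of the obstruction.* To sample solutions, $m$ must come close to a vertex with few errors. We show that every such vertex $W$ is *dominated* by some $m'\in\Omega$: for every $k$, the $k$ lowest fields of $m'$ have a larger average than those of $W$. A monotone rule gives more weight to low fields, so near $W$ it drifts toward $m'$, whatever its loss. On the other hand, any two directions that enter the cube at a vertex form an angle of at most $90^\circ$. The last stretch of an approach to $W$ therefore makes almost no progress toward $m'$. These two facts are incompatible.

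Vertices close to the Hebb vector escape the argument, but they misclassify a fraction $e^{-\Theta(1/\alpha)}$ of the patterns. Repairing these errors leaves a variance $v=e^{-\Theta(1/\alpha)}$, which causes errors at a rate of roughly $e^{-1/v}$. This is the origin of the double logarithm.

*The binarized configuration.* Reference [1] evaluates $\mathrm{sign}(m)$ rather than a sample. We show that this does not help at equilibrium. For a function $g$ as above, put $\lambda_\mu=\mathbb E_{Q_m}g(h_\mu(W))$. Call $m$ a *rest point* if $m=\mathrm{clip}(m+\sum_\mu\lambda_\mu x^\mu)$.

**Theorem 3.** *Let $2CN/\log\log N\le M\le N$. With high probability, $\mathrm{sign}(m)$ is not a solution for any $m$ of either of the following kinds:*

*(i) a rest point of any allowed $g$, with $E(m)\ge e^{-\sqrt{\log N}}$;*

*(ii) a minimizer over $\Omega$ of $\sum_\mu\ell(h_\mu(m))$, for any strictly decreasing convex $\ell:\mathbb R\to\mathbb R$.*

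By Theorem 1, the condition on $E(m)$ in (i) holds along the trajectory for $e^{N^{1/5}}$ steps.

*Conclusions.* Synaptic noise and monotone Hebbian plasticity, in the form (1), do not give an extensive capacity. The loss of capacity is too slow to be seen at the sizes simulated in [1]. The likelihood gradient of [1] lies outside our class, because differentiating the variance of the field produces a term proportional to $m_i$. The reinforced rules of [8, 9] also lie outside it. Theorem 1 shows that some departure from the class is necessary.

We have not treated $\pm1$ patterns, unbounded modulation functions or deterministic forward passes. Our result on $\mathrm{sign}(m)$ concerns equilibria, and says nothing about transient or fluctuating states. The constant in the $N/\log\log N$ law and the exact power of $\log N$ for CP-S remain open.

# Supplementary Material

## I. NOTATION AND STANDARD FACTS

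Except in Section VI, we assume $N/\log N\le M\le N$. A quantity is *negligible* if it is $O(N^{-c})$. The symbol $\varepsilon$ denotes a positive negligible quantity. It may change from line to line, as may $C$ and $c$. We set $\mathrm{sign}(0)=1$, and write $a_\pm=\max(\pm a,0)$.

The Euclidean norm is $|\cdot|$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ are normalized by *averaging* over coordinates, and are also used for functions on $(0,1)$. We regard the sorted vectors $a^\uparrow,a^\downarrow$ as left-continuous step functions on $(0,1)$. Sorting does not increase distances. If $f$ is nonincreasing and $F$ is nondecreasing, Chebyshev's integral inequality gives $\langle f,F\rangle\le\int f\int F$.

Let $\Phi$ be the Gaussian distribution function, and let $X$ be the matrix with rows $x^\mu$. Define
$$Z=\Phi^{-1},\quad b=\|Z\|_1=\sqrt{2/\pi},\quad \omega(a)=\langle a^\uparrow,Z\rangle=-\langle a^\downarrow,Z\rangle,\quad u(\lambda)=\frac{X^{\mathsf T}\lambda}{\sqrt M}.$$
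Then $\langle u(\lambda),m\rangle=\sqrt\alpha\,\langle\lambda,h(m)\rangle$, and $\omega(m)\le b$ on $\Omega$.

The following properties hold with high probability.

- **(E1)** $\|X\|_{\rm op}\le3\sqrt N$ and $\max|x_i^\mu|\le\log N$. Every row has $|x^\mu|^2\le2N$ and $\sum_i(x_i^\mu)^4\le4N$.
- **(E2)** The matrix $B=((x_i^\mu)^2-1)$ has $\|B\|_{\rm op}\le N^{4/5}$.
- **(E3)** For every $k\le N$, each submatrix of $X$ with at most $k$ rows and $k$ columns has norm at most $C\sqrt{k\log(eN/k)}$.

(E1) and (E3) follow from standard concentration and union bounds. (E2) follows from $\mathbb E\,\mathrm{tr}(BB^{\mathsf T})^2=O(N^3)$. By (E1), $\|h(m)\|\le3\|m\|/\sqrt\alpha$ and $\|u(\lambda)\|\le3\|\lambda\|$.

We use three published results. Here $G\in\mathbb R^N$ and $G'\in\mathbb R^M$ are independent standard Gaussian vectors.

*Gordon's inequality* [14, 15]. Let $(a,z)$ and $y$ range over compact sets, and let $\psi(a,z,y)$ be continuous. Then
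$$\mathbb P\Big(\min_{a,z}\max_y\,[y^{\mathsf T}Xa+\psi]<r\Big)\le2\,\mathbb P\Big(\min_{a,z}\max_y\,[\,|y|\,G\cdot a+|a|\,G'\cdot y+\psi]\le r\Big).$$

*Gaussian order statistics* [16]. With high probability $\|G^\uparrow-Z\|$ and $\|G'^\uparrow-Z\|$ are negligible.

*Talagrand's inequality* [17]. A convex $L$-Lipschitz function of independent blocks of bounded diameter deviates from its median by more than $r$ with probability at most $4e^{-cr^2/L^2}$.

## II. TWO UNIFORM INEQUALITIES

For $0\le w\le1$ put
$$\Gamma(w)=\sup_{|f|\le1}\big[\langle f,Z\rangle-w\|f\|\big],\qquad f_a=\mathrm{clip}(Z/a).$$
For $a\le1$ we have $\langle f_a,Z\rangle\ge b-Ca^2$ and $\|f_a\|\le1-ca$. Taking $a$ to be a small multiple of $w$ gives
$$\Gamma(w)\ge b-w+cw^2.\tag{2}$$

**Lemma 1.** *With high probability, for all $m\in\Omega$ and all $\lambda\ge0$ with $\|\lambda\|=1$,*
$$\sqrt\alpha\,\big\|h(m)^\uparrow-\|m\|Z\big\|\le\omega(m)+\varepsilon,\tag{3}$$
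$$\|u(\lambda)\|_1\ge\Gamma(w)-\varepsilon,\qquad\text{where }w=\sqrt\alpha\,\omega(\lambda).\tag{4}$$

Bounds of the type (3) appear in the work of Stojnic [18] and of Montanari and Zhou [19]. Note that $0\le w\le\|Z_+\|=1/\sqrt2$.

*Proof.* Consider the minimum, over $m\in\Omega$ and $\|z\|\le3/\sqrt\alpha$, of
$$\max_{\|y\|=1}\sqrt\alpha\,\langle y,h(m)-z\rangle+\omega(m)-\sqrt\alpha\,\big\|z^\uparrow-\|m\|Z\big\|.$$
Gordon's comparison replaces the first term by $\langle G,m\rangle+\sqrt\alpha\,\big\|\,\|m\|G'-z\big\|$. After sorting, the resulting expression is at least $-\varepsilon$ for all $m,z$, with high probability. So is the original minimum, and $z=h(m)$ gives (3).

For (4), apply the inequality, with $X^{\mathsf T}$ in place of $X$, to $\min_\lambda\max_{m\in\Omega}[\langle u(\lambda),m\rangle-\Gamma(w)]$. The first term becomes $\langle G,m\rangle+\sqrt\alpha\,\|m\|\langle G',\lambda\rangle$. Given $|f|\le1$, average $f$ over the $N$ cells of $(0,1)$ and arrange the values according to the ranks of $G$. This gives $m\in\Omega$ with $\|m\|\le\|f\|$ and $\langle G,m\rangle\ge\langle f,Z\rangle-\varepsilon$. Since $\sqrt\alpha\langle G',\lambda\rangle\ge-w-\varepsilon$, the comparison value is at least $-\varepsilon$. ∎

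From now on we assume (E1)–(E3), (3) and (4).

## III. THE SAMPLED FIELDS

Fix $m\in\Omega$ and put $v=v(m)$. Under $Q_m$ the field $h_\mu(W)$ has variance
$$v_\mu=\frac1N\sum_i(1-m_i^2)(x_i^\mu)^2\le2\sqrt v.$$
Call $\mu$ *regular* if $|v_\mu-v|\le N^{-1/10}$. By (E2), $\sum_\mu(v_\mu-v)^2\le N^{3/5}$, so only a negligible fraction of the patterns is irregular.

For regular $\mu$, the law of $h_\mu(W)-h_\mu(m)$ is at negligible Lévy distance from $\mathcal N(0,v)$. This follows from the Berry–Esseen theorem if $v_\mu\ge N^{-1/4}$, and from Chebyshev's inequality otherwise.

Let $g:\mathbb R\to[0,1]$ be nonincreasing, let $\bar g$ be its convolution with $\mathcal N(0,v)$, and put $\lambda_\mu=\mathbb E_{Q_m}g(h_\mu(W))$. The level sets of $g$ are half-lines. Hence, for regular $\mu$,
$$\bar g(h_\mu(m)+\varepsilon)-\varepsilon\le\lambda_\mu\le\bar g(h_\mu(m)-\varepsilon)+\varepsilon,\tag{5}$$
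uniformly in $m$ and $g$.

**Lemma 2.** $\langle\lambda,h(m)\rangle\le\langle\lambda^\downarrow,h(m)^\uparrow\rangle+\varepsilon$.

*Proof.* By (5), each regular pair $(h_\mu(m),\lambda_\mu)$ is within $\varepsilon$ of a point $(h'_\mu,\lambda'_\mu)$ on the graph of $\bar g$, completed at its jumps. For irregular $\mu$ take $h'_\mu=h_\mu(m)$ and $\lambda'_\mu=\bar g(h'_\mu)$. Then $\|h'-h(m)\|$ and $\|\lambda'-\lambda\|$ are negligible. The vectors $\lambda'$ and $h'$ are oppositely ordered, so $\langle\lambda',h'\rangle=\langle\lambda'^\downarrow,h'^\uparrow\rangle$. ∎

**Lemma 3.** *Let $Y\in[-2,2]^N$ consist of independent blocks of at most two coordinates. Suppose that $\mathrm{Var}\,h_\mu(Y)\ge\nu$ for at least $3M/4$ patterns, where $(\log N)^{-1/2}\le\alpha\nu\le1$. Then the expected fraction of errors of $Y$ is at least $e^{-C/(\alpha\nu)}$. Moreover $\|h(Y)_-\|\ge e^{-C/(\alpha\nu)}$, except with probability $\exp(-N^{1-o(1)})$.*

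*Proof.* By (E1), half of the patterns have $\mathbb Eh_\mu(Y)\le C/\sqrt\alpha$. By Berry–Esseen, at least $M/4$ patterns therefore have $\mathbb P(h_\mu(Y)\le-1)\ge e^{-C/(\alpha\nu)}=N^{-o(1)}$. This bounds both the expected error and $\mathbb E\|h(Y)_-\|^2$ from below. The function $Y\mapsto\|h(Y)_-\|$ is convex and $3/\sqrt M$-Lipschitz, so Talagrand's inequality gives the last claim. ∎

## IV. DOMINATING POINTS

We treat both cases of Theorem 1 together. Let $\tau=\Phi(-1-b/\sqrt\alpha)$ in case (a), and $\tau=1/10$ in case (b). With a sufficiently small absolute constant $c_0$, set
$$\zeta=c_0\alpha\tau,\qquad\kappa=\zeta^{16},\qquad s=\zeta^{40},\qquad\delta=\exp(-\zeta^{-81}).$$
We have $\zeta^{-81}\le e^{C/\alpha}$ in case (a), and $\zeta^{-81}\le C\alpha^{-81}$ in case (b). This fixes the constant of Theorems 1 and 3. Their hypotheses give $\zeta^{-81}\le\sqrt{\log N}$, so all four parameters are $N^{-o(1)}$.

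**Lemma 4.** *Let $F\in L^2(0,1)$ be nondecreasing, and suppose that $D=\sqrt\alpha\,(F-Z)_+$ satisfies*
$$\|D\|\le b+\zeta^3,\qquad\|D-b\|^2\ge\zeta.\tag{6}$$
*Then $\sqrt\alpha\int F\le b-\zeta/4$. Moreover, with $\theta=c\zeta^2$, there is $m'\in\Omega$ such that*
$$\langle\lambda,h(m')\rangle\ge\langle\lambda^\downarrow,F\rangle+\theta\|\lambda\|_1\qquad\text{for all }\lambda\ge0.\tag{7}$$

*Proof.* Expanding $\|D-b\|^2$ gives $\int D\le b-\zeta/4$. This proves the first claim, since $\int Z=0$.

Let $\lambda\ge0$ have $\|\lambda\|=1$, and put $w=\sqrt\alpha\,\omega(\lambda)$. The Cauchy–Schwarz inequality and Chebyshev's integral inequality give, respectively,
$$\sqrt\alpha\,\langle\lambda^\downarrow,F\rangle\le b+\zeta^3-w,\qquad\sqrt\alpha\,\langle\lambda^\downarrow,F\rangle\le b-\zeta/4.$$
By (2) and (4),
$$\sqrt\alpha\max_{m'\in\Omega}\langle\lambda,h(m')\rangle=\|u(\lambda)\|_1\ge b-w+cw^2-\varepsilon.$$
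Use the first upper bound if $w\ge\zeta/8$, and the second otherwise. By homogeneity, every $\lambda\ge0$ satisfies
$$\max_{m'}\langle\lambda,h(m')\rangle-\langle\lambda^\downarrow,F\rangle\ge\theta\|\lambda\|\ge\theta\|\lambda\|_1.$$
The function $\langle\lambda^\downarrow,F\rangle$ is a minimum, over permutations, of linear functions of $\lambda$. So the expression being maximized is convex in $\lambda$ and affine in $m'$. The minimax theorem on $\{\lambda\ge0:\|\lambda\|_1=1\}\times\Omega$ gives (7). ∎

Call a vertex $W$ *accurate* if at most $\tau M/2$ patterns have $h_\mu(W)\le-1/2$.

**Lemma 5.** *For each accurate vertex $W$ there is $m'\in\Omega$ with the following property. Suppose that*
$$\|h(m)-h(W)\|\le\kappa,\qquad v(m)\le\kappa^2,\qquad E(m)\ge\delta.\tag{8}$$
*Let $g$ be any allowed function in case (a), or the CP-S function in case (b). Then $\lambda_\mu=\mathbb E_{\tilde W\sim Q_m}\,g(h_\mu(\tilde W))$ satisfies $\|\lambda\|_1\ge\delta/2$ and*
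$$\langle\lambda,h(m')-h(m)\rangle\ge\tfrac34\theta\|\lambda\|_1.\tag{9}$$

*Proof.* The bound on $\|\lambda\|_1$ follows from $g(0)\ge1/2$. Put $H=h(W)^\uparrow$ and $S=H(\kappa)$, so that $S\le5/\sqrt\alpha$ by (E1). It suffices to find $F$, depending only on $W$, that satisfies (6) and
$$\langle\lambda,h(m)\rangle\le\langle\lambda^\downarrow,F\rangle+6\sqrt\kappa\,\|\lambda\|_1.\tag{10}$$

*Case (a).* Take $F=\max(H,S)$. It equals $H$ on $(\kappa,1)$, while $D\le5+|Z|$ on $(0,\kappa)$. By (3),
$$\|D\|\le b+\varepsilon+C\kappa^{1/4}\le b+\zeta^3.$$
On $(\tau/2,\tau)$ we have $H>-1/2$ and $Z\le-1-b/\sqrt\alpha$, so $D\ge b+\sqrt\alpha/2$. Thus $\|D-b\|^2\ge\alpha\tau/8$, and (6) holds.

For $r\in(0,1]$ and $r'=\max(r,\kappa)$,
$$\frac1r\int_0^rh(m)^\uparrow\le\frac1{r'}\int_0^{r'}h(m)^\uparrow\le\frac1{r'}\int_0^{r'}H+\sqrt\kappa\le\frac1r\int_0^rF+\sqrt\kappa.$$
The function $\lambda^\downarrow$ is a nonnegative combination of indicators of intervals $(0,r]$. Hence $\langle\lambda^\downarrow,h(m)^\uparrow\rangle\le\langle\lambda^\downarrow,F\rangle+\sqrt\kappa\,\|\lambda\|_1$, and Lemma 2 gives (10).

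*Case (b).* Take the constant function $F=S_+$. If $S\ge0$, then $F\le\max(H,S)$ and the preceding bound on $\|D\|$ applies. If $S<0$, then $\|D\|\le1/\sqrt2<b$. The inequality $|D-b|<\sqrt\alpha/2$ confines $Z$ to an interval of length one. So $\|D-b\|^2\ge\alpha/8$, and (6) holds.

Here $\|\lambda\|_1=E(m)$. Put $p=\bar g(S_++3\sqrt\kappa)$. By (8), at least $\kappa M/2$ regular patterns have $h_\mu(m)\le S_++2\sqrt\kappa$. Thus (5) gives $E(m)\ge\kappa p/2-\varepsilon$.

For $x,y\ge0$ we have $\Phi(-x-y)\le\Phi(-x)e^{-y^2/2}$. So regular patterns with $h_\mu(m)>S_++5\sqrt\kappa$ have $\lambda_\mu\le pe^{-1/(2\kappa)}+\varepsilon$. All patterns above this level, including the irregular ones, contribute at most
$$3\alpha^{-1/2}\,p\,e^{-1/(2\kappa)}+\varepsilon\le\sqrt\kappa\,E(m)$$
to $\langle\lambda,h(m)-S_+\rangle$. The others contribute at most $5\sqrt\kappa\,E(m)$. This proves (10). ∎

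## V. PROOF OF THEOREM 1

Write $\gamma_t=\eta_tg_t(h_{\mu_t}(W^t))$. For an interval of steps, let $n_\mu$ be the sum of $\gamma_t$ over the steps with $\mu_t=\mu$. We call $|n|$ the *size* of the interval. Note that $\sum_t\gamma_t^2\le|n|^2$.

**Lemma 6.** *Let $o_i$ be the oscillation of $m_i^t$ over an interval of steps. Then $N^{-1}\sum_io_i^{3/2}\le C|n|^{3/2}$.*

*Proof.* Let $R_i$ be the largest absolute partial sum of the increments $\gamma_tx_i^{\mu_t}$ in the interval. We have $o_i\le2R_i$. Indeed, when $m_i$ rises from one level to a higher one, it is not clipped from below after its last visit at or below the first level. The same argument applies to a descent.

We claim that, for every set $I$ of $k$ columns,
$$\sum_{i\in I}R_i\le C|n|\sqrt{kN\log(eN/k)}.\tag{11}$$
Order these columns $\xi_1,\dots,\xi_k\in\mathbb R^M$ by the time at which $R_i$ is attained. The left side equals $\sum_{j\le l}\sigma_l\,d_j\cdot\xi_l$, with signs $\sigma_l$ and vectors $d_j\ge0$ satisfying $\sum_jd_j\le n$.

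As in the Rademacher–Menshov argument, split the triangle $\{j\le l\}$ into dyadic rectangles. At scale $q$ there are $O(k/q)$ of them, with sides at most $q$, and each $j$ is used at most twice. A rectangle contributes $d\cdot Xy$, where $d$ is a sum of some $d_j$, and $y\in\{0,\pm1\}^N$ has at most $q$ nonzero entries.

Put $L=\log(eN/q)$. By (E3), the $q$ entries of $Xy$ of largest modulus have norm at most $Cq\sqrt L$. Each remaining entry is therefore at most $C\sqrt{qL}$ in modulus, and
$$d\cdot Xy\le C\sqrt{qL}\,\Big(\sqrt q\,|d|+\sum_\mu d_\mu\Big).$$
Over the rectangles of one scale, $|d|^2$ sums to at most $2|n|^2$, and $\sum_\mu d_\mu$ sums to at most $2\sqrt M|n|$. The scale contributes at most $C|n|\sqrt{qNL}$. Summing over dyadic $q\le k$ proves (11).

Thus the $k$th largest $R_i$ is at most $C|n|\sqrt{(N/k)\log(eN/k)}$. Summing the $3/2$ powers proves the lemma. ∎

Call $m$ *settled* if $v(m)\le s^2$ and at most $\tau M/4$ patterns have $h_\mu(m)\le-1/4$.

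*Step 1: states that are not settled make errors.* If $v(m)>s^2$, apply Lemma 3 with $\nu=s^2/2$. It gives $E(m)\ge\delta$, and a sample is a solution with probability at most $\exp(-N^{1-o(1)})$.

If $v(m)\le s^2$ and $m$ is not settled, then $v_\mu\le2s$ and Chebyshev's inequality give $E(m)\ge\tau/8\ge\delta$. Also $\mathbb E\|h(W)_-\|\ge\|h(m)_-\|\ge\sqrt\tau/8$, so Talagrand's inequality gives the same bound on the probability of a solution.

It remains to show that the rule is unlikely to settle. Suppose that it first does so at time $t_1\le e^{N^{1/5}}$, and put $V=\mathrm{sign}(m^{t_1})$. Both $\|m^{t_1}-V\|_1$ and $\|m^{t_1}-V\|^2$ are at most $s^2$, so $V$ is accurate.

Let $t_0$ be the latest time for which the steps $t_0,\dots,t_1-1$ have size at least $s$. It exists, since otherwise Lemma 6 would give $v(m^0)\le Cs$. Let $n$ refer to this interval. Without its first step, the interval has size less than $s$.

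*Step 2: the updates involve many patterns.* We show that
$$\|n\|_1\ge\zeta^2\|n\|.\tag{12}$$
Put $\lambda=n/\|n\|$ and $u=u(\lambda)=X^{\mathsf T}n/|n|$. If coordinate $i$ is never clipped at $-V_i$ in the interval, then $1-|m_i^{t_1}|\ge-|n|V_iu_i$. Any other coordinate moves by at least one after the first step. By Lemma 6, these form a fraction at most $Cs^{3/2}$. Since $\|u\|\le3$,
$$\|u\|_1-\langle u,V\rangle=2\|(V_iu_i)_-\|_1\le2s+Cs^{3/4}.\tag{13}$$

Suppose that $\|\lambda\|_1<\zeta^2$. By Hölder's inequality, $w\le\|\lambda\|_{4/3}\|Z\|_4\le C\zeta$. Also $\lambda^\uparrow\le2\zeta^2$ on $(0,1/2)$.

Let $d=\sqrt\alpha\,(h(V)^\uparrow-Z)$, so that $\|d\|\le b+\varepsilon$ by (3). As $V$ is accurate, $d\ge\sqrt\alpha/2$ on $(0.1,0.15)$. The restriction of $d$ to $(1/2,1)$ therefore has norm at most $b-c\alpha$, and
$$\langle u,V\rangle\le\langle\lambda^\uparrow,d\rangle+w\le b-c\alpha+C\zeta.$$
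But $\|u\|_1\ge b-C\zeta$ by (4). For small $c_0$ this contradicts (13), which proves (12).

*Step 3: large constant learning rates.* Suppose $\eta_t=\eta>N^{-1/4}$. Each error has $\gamma_t\ge N^{-1/4}/2$, so an interval of size less than one contains fewer than $4\sqrt N$ errors. Before $t_1$, each step is an error with conditional probability at least $\delta$.

By a Chernoff bound and a union bound, outside an event of probability $e^{-\sqrt N}$, every $\lceil N^{2/3}\rceil$ consecutive steps before $t_1$ contain more than $4\sqrt N$ errors. Then $n$ has at most $2N^{2/3}$ nonzero entries, which contradicts (12).

*Step 4: small learning rates.* Suppose $\eta_t\le N^{-1/4}$ for all $t$. Then $|n|\le2s$. By Lemma 6, for $t_0\le t\le t_1$,
$$v(m^t)\le Cs,\qquad\|m^t-V\|^2\le Cs^{3/2}.$$
Hence $W=\mathrm{sign}(m^{t_0})$ satisfies $\|h(m^t)-h(W)\|\le C\sqrt{s/\alpha}$ throughout the interval. So $W$ is accurate, and (8) holds for $t_0\le t<t_1$. Let $m'$ be the point given by Lemma 5, and put
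$$\Delta_t=h_{\mu_t}(m')-h_{\mu_t}(m^t).$$

We first bound $\sum\gamma_t\Delta_t$ from above, by the usual inequality for projected updates [20]. Clipping does not increase the distance to $m'$, so
$$|m^{t+1}-m'|^2\le|m^t-m'|^2-2\sqrt N\gamma_t\Delta_t+2N\gamma_t^2.\tag{14}$$
Because $V$ is a vertex, every $m\in\Omega$ satisfies $0\le\langle m-V,m'-V\rangle\le2\|m-V\|_1$. Sum (14) and expand both end distances around $V$. This gives
$$\frac2{\sqrt N}\sum_{t=t_0}^{t_1-1}\gamma_t\Delta_t\le\|m^{t_0}-V\|^2+4\|m^{t_1}-V\|_1+8s^2\le Cs^{3/2}.\tag{15}$$

For the lower bound, first regard $t_0$ as a fixed time at which $\mathrm{sign}(m^{t_0})$ is accurate. Then $m'$ is known at time $t_0$. Put $Y_t=g_t(h_{\mu_t}(W^t))(\Delta_t-\theta/2)$. While (8) holds, (9) and (E1) give, conditionally on the past,
$$\mathbb EY_t\ge\theta\delta/8,\qquad\mathbb EY_t^2\le C/\alpha,\qquad|Y_t|\le3\sqrt N.$$
Let $\beta=N^{-1/4}/3$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $\exp(-\beta\sum\eta_tY_t)$, stopped when (8) fails, is a supermartingale. Thus $\sum\eta_tY_t$ falls below $-N^{0.49}$ before stopping with probability at most $\exp(-N^{0.24}/3)$.

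Take a union bound over $t_0\le e^{N^{1/5}}$. Outside the resulting event, (12) gives
$$\frac2{\sqrt N}\sum_{t=t_0}^{t_1-1}\gamma_t\Delta_t\ge\frac{\theta}{\sqrt N}\sum_\mu n_\mu-\varepsilon\ge\theta\zeta^2\sqrt\alpha\,s-\varepsilon.$$
Together with (15), this says $c\zeta^4\sqrt\alpha\le C\zeta^{20}$, which is false for small $c_0$.

The exceptional probabilities in Steps 1, 3 and 4 add up to less than $e^{-N^{1/5}}$. ∎

## VI. PROOF OF THEOREM 2

Apply (4) to a matrix with $\lfloor N/16\rfloor$ rows that contains $X$, and pad $\lambda$ with zeros. This gives $\|u(\lambda)\|_1\ge\|\lambda\|/2$ for all $\lambda\ge0$, for any $M\le N/16$. By the minimax theorem,
$$\|z\|\le\frac1{2\sqrt\alpha}\quad\Longrightarrow\quad h(m')\ge z\text{ coordinatewise, for some }m'\in\Omega.\tag{16}$$

*A convergence criterion.* We adapt Novikoff's argument [20]. Suppose that $m^*\in\Omega$ has all its fields at least $2r$, where $r\ge1/2$. Suppose also that CP-S starts in a ball centered at $m^*$, and that for all $m\in\Omega$ in this ball,
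$$h_\mu(m)>r\quad\Longrightarrow\quad Q_m(h_\mu(W)\le0)\le N^{-10}.\tag{17}$$
By (14), an update on a pattern with $h_\mu(m)\le r$ lowers $|m-m^*|^2$ by at least $N^{-3/2}/2$. So, except with probability $N^{-6}$, the rule stays in the ball and makes at most $8N^{5/2}$ updates in $N^4$ steps.

The expected number of updates is $\mathbb E\sum_tE(m^t)$. A sample fails to be a solution with probability at most $ME(m^t)$. The expected number of failures is therefore at most $9N^{7/2}=o(N^4)$, and Markov's inequality gives the conclusion of the theorem.

*Part (b).* By (16) we can take $r=1/(4\sqrt\alpha)$. Hoeffding's inequality bounds the probability in (17) by $e^{-r^2/4}$ on all of $\Omega$. This is at most $N^{-10}$ when $\alpha\le c/\log N$.

*Part (a).* Let $\bar x=M^{-1}\sum_\mu x^\mu$, $W^H=\mathrm{sign}(\bar x)$ and $\rho=(\log N)^{-4}$. Given $\bar x$, each $h_\mu(W^H)$ is Gaussian with variance at most one. With high probability their common mean is $(b+o(1))/\sqrt\alpha$. For $\alpha\le c/\log\log N$, Markov's inequality gives $\|(2-h(W^H))_+\|\le\rho$ with high probability.

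Apply (16) to $z=(2-h(W^H))_+/\rho$, and put $m^*=(1-\rho)W^H+\rho m'$. All fields of $m^*$ are at least one, and $\|m^*-W^H\|\le2\rho$. On the ball $\|m-m^*\|\le3\rho$ we have $v(m)\le10\rho$, and so $v_\mu\le C(\log N)^{-2}$. Bernstein's inequality gives (17) with $r=1/2$.

It remains to check that the Hebb phase ends in this ball. With high probability, all but a negligible fraction of the coordinates have $|\bar x_i|\ge1/N$. For such a coordinate, let $S_k$ be the sum of the last $k$ increments $\eta W_i^Hx_i^{\mu_t}$ of that phase. They are independent, have mean at least $N^{-3}$, and have modulus at most $N^{-2}\log N$. At the end of the phase,
$$1-W_i^Hm_i\le\max\Big(2-S_{N^4},\ \max_{0\le k\le N^4}(-S_k)\Big).$$
By Hoeffding's inequality and a union bound, the right side is at most $N^{-1/2}$ for all these coordinates, with high probability. Hence $\|m-W^H\|\le\rho$. ∎

## VII. PROOF OF THEOREM 3

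We use the parameters of case (a). For $\lambda\ge0$ define
$$\Psi_\lambda(m)=\sqrt\alpha\,\langle\lambda^\downarrow,h(m)^\uparrow\rangle.$$
This function is concave in $m$.

*Step 1: a common description.* In both (i) and (ii) there is a vector $\lambda\ge0$ with $\langle u(\lambda),m\rangle=\|u(\lambda)\|_1$. In (i) this is the rest condition. There $\|\lambda\|\ge E(m)/2\ge N^{-o(1)}$, and Lemma 2 applies. In (ii) it is the optimality condition, with $-\lambda_\mu$ a subgradient of $\ell$ at $h_\mu(m)$. There $\lambda$ is nonzero and ordered oppositely to $h(m)$.

Normalize so that $\|\lambda\|=1$, and put $w=\sqrt\alpha\,\omega(\lambda)$. Then (4) gives
$$\Psi_\lambda(m)\ge\Gamma(w)-\varepsilon.\tag{18}$$
On the other hand, by (3), every $\tilde m\in\Omega$ satisfies
$$\Psi_\lambda(\tilde m)\le\omega(\tilde m)-w\|\tilde m\|+\varepsilon\le\Gamma(w)+\varepsilon.\tag{19}$$

Suppose now that $W=\mathrm{sign}(m)$ is a solution. We claim that $w\ge\zeta^5$. Otherwise (18) and (19) give $\omega(m)\ge b-2\zeta^5$, so
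$$\int|Z|\,(1-|m^\uparrow|)\le2\zeta^5,\qquad\text{and hence}\qquad\|W-m\|\le C\zeta^{5/4}.$$
By (18) and Chebyshev's integral inequality, $\sqrt\alpha\int h(m)^\uparrow\ge b-2\zeta^5$. Therefore $\sqrt\alpha\int h(W)^\uparrow\ge b-C\zeta^{5/4}$. But $W$ is accurate, so Lemma 4, applied to the function $F\ge h(W)^\uparrow$ of Lemma 5, bounds this quantity by $b-\zeta/4$. This proves the claim.

*Step 2: near-maximizers are close to each other.* Since $w\le1/\sqrt2$, there is $a\in[w,C]$ with $a\|f_a\|=w$. Write $J(f)=\langle f,Z\rangle-w\|f\|$. For $|f|\le1$,
$$J(f_a)-J(f)=\langle f_a-f,\,Z-af_a\rangle+w\Big(\|f\|-\frac{\langle f,f_a\rangle}{\|f_a\|}\Big),$$
and both terms are nonnegative. Write $f=tf_a+f^\perp$, with $f^\perp$ orthogonal to $f_a$. The second term is at least $w\|f^\perp\|^2/2$. The first is $(1-t)\int(|Z|-a)_++O(\|f^\perp\|)$. So a negligible difference $J(f_a)-J(f)$ forces $\|f-f_a\|$ to be negligible.

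By (19), every point satisfying (18) has its sorted coordinates within $\varepsilon$ of $f_a$. These points form a convex set, and their norms agree up to $\varepsilon$. By the parallelogram law, this set has negligible diameter.

Round the entries of $\lambda^\downarrow$ down to multiples of $N^{-1/2}$, obtaining $\lambda'$. The possible $\lambda'$ correspond to partitions of integers up to $N^{3/2}$, so there are at most $\exp(CN^{3/4})$ of them. Let $m^*=m^*(X)$ be the maximizer of $\Psi_{\lambda'}$ on $\Omega$ of least norm. Since $|\Psi_\lambda-\Psi_{\lambda'}|\le3N^{-1/2}$, it also satisfies (18).

Thus $\|m-m^*\|$ and $\|m^{*\uparrow}-f_a\|$ are negligible. The law of $f_a$ has bounded density on $(-1,1)$, so $m$ and $m^*$ differ in sign on a negligible fraction of the coordinates. We conclude that
$$\#\{i:|m_i^*|\le1/2\}\ge c\zeta^5N,\qquad\|h(\mathrm{sign}\,m^*)_-\|\le\varepsilon.\tag{20}$$
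By a union bound, it suffices to show that for fixed $\lambda'$ the event (20), intersected with (E1) and (E2), has probability $\exp(-N^{1-o(1)})$.

*Step 3: rounding acts as fresh noise.* Group the coordinates into the pairs $(2k-1,2k)$. Let $P(X)$ be the set of pairs on which $m^*$ lies in the open unit disk. The columns of $X$ are exchangeable, so the set counted in (20) is uniformly distributed given its size. By the bounded-differences inequality for random permutations, (20) implies $|P(X)|\ge c\zeta^{10}N$, outside an event of probability $\exp(-c\zeta^{20}N)$.

Fix such a set $P$, and let $R$ rotate each pair in $P$ by some angle. On the event $P(X)=P$ we claim that
$$m^*(XR)=R^{\mathsf T}m^*(X),\qquad P(XR)=P.$$
The cube constraints on these pairs are inactive. By convexity, removing them leaves the least-norm maximizer unchanged. The problem without them is equivariant under $R$, and its rotated solution still lies in the disks, hence in the cube. This proves the claim.

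The Gaussian law restricted to $\{P(X)=P\}$ is therefore invariant under these rotations. It is enough to bound the probability along each orbit that contains a matrix $X$ satisfying (E1) and (E2), with independent uniform angles.

The fields of $\mathrm{sign}\,m^*(XR)$ under the matrix $XR$ are
$$XY/\sqrt N,\qquad Y=R\,\mathrm{sign}\big(R^{\mathsf T}m^*(X)\big).$$
The pairs of $Y$ indexed by $P$ are independent, and the other coordinates are fixed. Each random pair is uniform on a quarter of the circle of radius $\sqrt2$, or on the whole circle if $m^*$ vanishes on that pair. Its covariance is at least $cI$. By (E2), all but a negligible fraction of the patterns have $\mathrm{Var}\,h_\mu(Y)\ge c\zeta^{10}$.

Lemma 3 now gives $\|h(Y)_-\|\ge N^{-o(1)}$, except with probability $\exp(-N^{1-o(1)})$. This excludes (20) and completes the proof. ∎
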